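# Optimal Approximation of Multi-model Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

A multi-model Markov decision process (MMDP) asks for one policy with high weighted value across several competing models of a system. Finding the best Markov policy is NP-hard. We determine how well this problem can be solved in polynomial time, as a function of how much the models disagree. Suppose that the models agree within a factor $\Gamma$ on the probability-weighted reward of every history. Solving one ordinary Markov decision process, whose parameters are weighted *geometric* means of those of the models, secures the fraction
$$\frac{e\ln\Gamma}{(\Gamma-1)\,\Gamma^{1/(\Gamma-1)}}$$
of the optimal value. This is 94% when $\Gamma=2$. We prove that no polynomial-time algorithm guarantees more unless P = NP, even if it may return a policy with any fixed amount of memory. The same algorithm is optimal for a general family of measures of disagreement, whereas arithmetic averaging and the Weight-Select-Update heuristic are not optimal. The lower bound follows from a general principle: every gap between history-dependent and Markov policies yields an NP-hardness gap of the same size. For fixed numbers of models and epochs we prove a converse, so that the best error attainable in polynomial time equals the worst-case value of adaptivity.

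*Key words:* Markov decision processes; parameter ambiguity; approximation algorithms; hardness of approximation; medical decision making

## 1. Introduction

A Markov decision process (MDP) can be solved quickly once its parameters are known. In practice there are often several credible sets of parameters, and they disagree. Steimle, Kaufman and Denton (2021) formalized this situation as the multi-model Markov decision process (MMDP). The decision maker (DM) assigns a weight to each model and looks for one policy with the largest weighted value.

Their main concern is the *non-adaptive problem*, in which the policy must be Markov and hence as simple as the solution of a single MDP. They showed that this problem is NP-hard and studied two fast heuristics: the mean value problem (MVP), which averages the parameters, and Weight-Select-Update (WSU), which averages values-to-go during a backward recursion. They also reported little gain from solving the *adaptive problem*, in which the policy may use the whole history.

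This leaves two basic questions. Given the amount of disagreement among the models, what can an efficient algorithm guarantee, and which algorithm attains the guarantee? And how much can be lost by insisting on a Markov policy? In this article, we show that the two questions have the same quantitative answer, and we compute it.

### 1.1. Applications to medical decision making

The case study of Steimle et al. (2021) concerns cardiovascular prevention for patients with diabetes. Its models share their rewards and their description of how blood pressure and cholesterol evolve. They differ only in the risk equations that give the probability of an adverse event.

General hardness results say little about such instances, because they use models with entirely different dynamics. One might hope that the problem becomes easy when the models differ only in event risks, and only moderately. One might also hope that it becomes easy if the guideline may record a little additional information in the patient's chart. We show that neither relaxation allows an arbitrarily accurate efficient algorithm. However, the unavoidable loss is of second order in the disagreement, and a simple method attains it.

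### 1.2. Contributions

Our main result, Theorem 1, gives the exact approximation threshold of the non-adaptive problem. The optimal algorithm replaces the arithmetic means of the MVP by unnormalized geometric means. Its guarantee holds for any horizon and any number of models, and it holds against the best adaptive policy. The guarantee is easy to prove. The substance of the theorem is that it cannot be improved in polynomial time unless P = NP, even when the models differ only in event risks.

The lower bound has two parts. First, we construct MMDPs in which adaptivity is as valuable as it can possibly be (Proposition 1). Second, we show that *any* MMDP in which adaptivity is valuable can be turned into NP-hard instances with the same gap, horizon, number of models and ambiguity (Proposition 2).

Finally, we prove a converse to Proposition 2 when the numbers of models and epochs are fixed (Theorem 2). For a broad family of restrictions on the models, one polynomial-time algorithm has additive error arbitrarily close to the worst-case value of adaptivity, and doing better is NP-hard.

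### 1.3. Organization of the paper

Section 2 reviews MMDPs and related work, and Section 3 defines measures of ambiguity. Section 4 relates adaptivity to computational hardness. Section 5 presents the algorithms and their optimality, and Section 6 concludes. All proofs are in Appendix A.

## 2. Background and literature review

### 2.1. Multi-model Markov decision processes

An MMDP has decision epochs $t=1,\dots,T$, finite state sets $\mathcal S_1,\dots,\mathcal S_{T+1}$, and finite action sets that may depend on the epoch and state. It has $M$ models, with positive weights $\lambda_m$ that sum to one. Model $m$ specifies an initial distribution $\mu^m$, transition probabilities $p_t^m(s'\mid s,a)$ and rewards $r_t^m(s,a)$. We treat the terminal reward as the reward of a single dummy action at epoch $T+1$. Throughout, rewards are nonnegative, and all data are rational and listed explicitly.

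Let $v^m(\pi)$ be the expected total reward of policy $\pi$ in model $m$. The weighted value is
$$W(\pi)=\sum_m\lambda_m v^m(\pi).$$
Its maximum is denoted $W_N^*$ over Markov policies and $W_A^*$ over history-dependent policies.

We also use an intermediate class. A *$w$-state policy* has a memory $z_t\in\{1,\dots,w\}$ with $z_1=1$, and draws $(a_t,z_{t+1})$ from a distribution determined by $(t,s_t,z_t)$. We write $W_w^*$ for the optimal value in this class, so that
$$W_N^*=W_1^*\le W_w^*\le W_A^*.$$
In each class the random choices can be drawn in advance, independently of the model. Each class therefore has a deterministic optimal policy. For fixed $w$, a $w$-state policy can be evaluated exactly in polynomial time.

### 2.2. Related work

Steimle et al. (2021) give a mixed-integer formulation of the non-adaptive problem and state an error bound for WSU with two models. They ask for bounds with more models. Buchholz and Scheftelowitsch (2019) study the infinite-horizon problem, and Su and Petrik (2023) improve on WSU by coordinate ascent. The adaptive problem was shown to be PSPACE-hard by Le Tallec (2007). It also appears under the names of multiple-environment MDPs (Raskin and Sankur 2014, Bordais and Raskin 2026) and latent MDPs (Kwon et al. 2021).

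Inapproximability results are known for MDPs with changing dynamics (Even-Dar et al. 2004), partially observable MDPs (Lusena et al. 2001) and robust MDPs (Kitamura et al. 2026). To our knowledge, no earlier result gives a tight relation between the attainable ratio and the amount of ambiguity.

Several of our tools come from elsewhere. Geometric averaging of distributions is known as logarithmic pooling (Genest and Zidek 1986). Unnormalized geometric means of transition probabilities also arise in variational Bayesian reinforcement learning (Furmston and Barber 2010). The constant in our threshold is the reverse arithmetic–geometric mean constant of Specht (1960).

The principle that the gap of a relaxation determines approximability is modeled on the work of Raghavendra (2008) on constraint satisfaction. The algorithm of Theorem 2 adapts the folding strategy of Raghavendra and Steurer (2009), using approximate state aggregation (Dean et al. 1997). The lower bounds for constraint satisfaction assume the Unique Games Conjecture, whereas ours need only P $\ne$ NP.

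Our reduction starts from Label Cover. It uses dummy questions (Feige and Kilian 2000, Moshkovitz 2014) and the leftover hash lemma (Impagliazzo et al. 1989). In spirit, it is an information-theoretic analogue of witness encryption (Garg et al. 2013) against a DM with limited memory.

## 3. Measures of ambiguity

A *path* is a sequence $h=(s_1,a_1,\dots,s_t,a_t)$ with $t\le T+1$. Its *contribution* in model $m$ is
$$c^m(h)=\mu^m(s_1)\Big[\prod_{j<t}p_j^m(s_{j+1}\mid s_j,a_j)\Big]\,r_t^m(s_t,a_t).$$
Let $\pi(h)$ be the probability that $\pi$ selects the actions of $h$ when shown its states. This number does not depend on the model, and
$$v^m(\pi)=\sum_h\pi(h)\,c^m(h).\tag{1}$$

**Definition 1 (Ambiguity ratio).** An MMDP has *ambiguity ratio at most $\Gamma$* if $c^m(h)\le\Gamma c^{m'}(h)$ for every path $h$ and all models $m,m'$.

**Definition 2 (Survival MMDP).** In a *survival MMDP*, the models have the same rewards and initial distribution, and there is an absorbing *event state* with zero reward. From any other state, model $m$ moves to the event state with probability $1-\theta_t^m(s,a)$. Conditional on no event, the next state has the same distribution in every model.

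The case study of Steimle et al. (2021) has this form. In a survival MMDP, $\Gamma$ is a bound on how much the models can disagree about the probability of remaining event-free along a given course of treatment.

A DM may prefer a measure that gives less influence to a model of small weight. We therefore allow a general way of measuring disagreement. Call a real random variable on a finite probability space with positive rational probabilities a *profile*. Any function of $m$ is a profile under the weights $\lambda$.

**Definition 3 (Dispersion measure).** A *dispersion measure* assigns to every profile $X$ a finite number $\psi(X)\ge0$ that depends only on its distribution and satisfies
$$\psi(X+Y)\le\psi(X)+\psi(Y),\qquad \psi(aX+b)=a\,\psi(X)\quad(a\ge0,\ b\in\mathbb R).$$
An MMDP has *$\psi$-ambiguity at most $\gamma$* if, for every path $h$, either all the $c^m(h)$ are zero, or all are positive and the profile $m\mapsto\ln c^m(h)$ has dispersion at most $\gamma$.

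Our results are expressed through the constant
$$\kappa_\psi(\gamma)=\sup\big\{\mathbb E\,e^{X-\mathbb EX}:\psi(X)\le\gamma\big\},\tag{2}$$
with the convention $1/\infty=0$. Table 1 lists three examples. The first corresponds to Definition 1 and involves *Specht's ratio*
$$\mathrm{Sp}(\Gamma)=\frac{(\Gamma-1)\,\Gamma^{1/(\Gamma-1)}}{e\ln\Gamma},\qquad\Gamma>1.$$

**Table 1.** Three dispersion measures.

| $\psi(X)$ | $\kappa_\psi(\gamma)$ |
|---|---|
| Range, $\max X-\min X$ | $\mathrm{Sp}(e^\gamma)$ |
| Least $\sigma\ge 0$ with $\mathbb E e^{t(X-\mathbb EX)}\le e^{\sigma^2t^2/2}$ for all real $t$ | $e^{\gamma^2/2}$ |
| Standard deviation | $\infty$ |

## 4. Analysis of the non-adaptive problem

### 4.1. The value of adaptivity

We first show that adaptivity can be worth a factor arbitrarily close to $\kappa_\psi(\gamma)$.

**Proposition 1.** *Fix a dispersion measure $\psi$, a number $\gamma>0$, an integer $w\ge1$ and a number $\rho>1/\kappa_\psi(\gamma)$. There is a survival MMDP with $\psi$-ambiguity at most $\gamma$ for which $W_w^*<\rho W_A^*$.*

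The example has many treatments, each with an uncertain risk. Surviving a treatment is evidence in its favor, so an adaptive DM benefits from keeping the same one. At each epoch, however, the current treatment is placed at random in a much longer list of alternatives. A policy with little memory cannot find it again.

### 4.2. From adaptivity to computational hardness

A *padding* of an MMDP $I$ consists of $I$ running in parallel with an independent MDP that earns no reward and is identical in all models. The states and actions of the padding are pairs. Padding preserves the horizon, the number of models and their weights. It also preserves every ambiguity bound of Section 3, because it multiplies each contribution by a factor independent of $m$.

Padding is irrelevant to any single model and to the adaptive problem. Nevertheless, it can make the non-adaptive problem hard.

**Proposition 2.** *Fix an MMDP $I$ and $\eta>0$. There is a polynomial-time map from 3-CNF formulas $F$ to paddings $I_F$ of $I$ with the following properties.*

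1. *$W_A^*(I_F)=W_A^*(I)$.*
2. *If $F$ is satisfiable, then $W_N^*(I_F)=W_A^*(I)$.*
3. *If $F$ is unsatisfiable, then $W_w^*(I_F)\le W_w^*(I)+\eta$ for every $w\ge1$.*

The added MDP lets the DM write the history into the state, in encrypted form. A satisfying assignment allows consecutive decision rules to agree on the key, so a Markov policy can read its own record. If there is no satisfying assignment, the record is statistically close to noise under every Markov policy, and a policy with memory gains almost nothing from it.

## 5. Solution methods

### 5.1. The geometric mean problem

Because the contribution of a path is a product, geometric averaging across models can be carried out one transition at a time. This suggests the following method.

**Procedure 1 (Geometric mean problem).**

1. Set $\hat\mu=\prod_m(\mu^m)^{\lambda_m}$, $\hat p_t=\prod_m(p_t^m)^{\lambda_m}$ and $\hat r_t=\prod_m(r_t^m)^{\lambda_m}$, entry by entry. Do not renormalize.
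2. Set $\hat v_{T+1}=\hat r_{T+1}$. For $t=T,\dots,1$ and each state $s$, compute
$$\hat v_t(s)=\max_a\Big\{\hat r_t(s,a)+\sum_{s'}\hat p_t(s'\mid s,a)\,\hat v_{t+1}(s')\Big\},$$
and let $\hat\pi_t(s)$ be a maximizing action.
3. Return $\hat\pi$ and $G^*=\sum_s\hat\mu(s)\hat v_1(s)$.

The procedure does not need to know $\psi$ or $\gamma$. It is optimal for all of them simultaneously.

**Theorem 1.** *Fix a dispersion measure $\psi$ and $\gamma>0$, and let $\kappa=\kappa_\psi(\gamma)$.*

1. *For every MMDP with $\psi$-ambiguity at most $\gamma$, the Markov deterministic policy $\hat\pi$ satisfies*
$$W(\hat\pi)\ge G^*\ge W_A^*/\kappa\ge W_N^*/\kappa.$$
2. *Fix $\rho>1/\kappa$ and $w\ge1$. Unless P = NP, no polynomial-time algorithm returns a $w$-state policy of value at least $\rho W_N^*$ for every survival MMDP with $\psi$-ambiguity at most $\gamma$. This remains true under the promise that $W_N^*=W_A^*$.*

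*In particular, the approximation threshold for ambiguity ratio $\Gamma>1$ is exactly $1/\mathrm{Sp}(\Gamma)$.*

Geometric means may be irrational. Rounding them down with relative error at most $\varepsilon/(T+2)$ takes time polynomial in the input size and $\log(1/\varepsilon)$. It costs at most a factor $1-\varepsilon$ in part 1, since a contribution has at most $T+2$ factors.

**Corollary 1.** *For every fixed $w$, the infimum of $W_w^*/W_A^*$ over MMDPs with $\psi$-ambiguity at most $\gamma$ and $W_A^*>0$ is exactly $1/\kappa_\psi(\gamma)$.*

As $\Gamma\to1$, the relative loss $1-1/\mathrm{Sp}(\Gamma)$ is asymptotic to $(\ln\Gamma)^2/8$. Thus, when the models are close, neither adaptivity nor exact optimization can improve much on Procedure 1.

### 5.2. Comparison with the MVP and WSU

**Proposition 3.** *For every rational $\Gamma>1$ and every $\varepsilon>0$, there is a survival MMDP with two models, two epochs and ambiguity ratio $\Gamma$ on which the MVP and WSU both obtain at most*
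$$\Big(\frac{2\Gamma}{1+\Gamma^2}+\varepsilon\Big)W_N^*.$$
*Moreover, $2\Gamma/(1+\Gamma^2)<1/\mathrm{Sp}(\Gamma)$.*

For $\Gamma$ near one, both heuristics can therefore lose about four times as much as is necessary. Table 2 gives numerical values. On a particular instance either heuristic may still outperform Procedure 1, and the DM can evaluate all three policies and keep the best.

**Table 2.** Worst-case fraction of the optimal value.

| $\Gamma$ | 1.2 | 1.5 | 2 | 4 |
|---|---|---|---|---|
| Procedure 1 (best possible) | 0.996 | 0.980 | 0.942 | 0.791 |
| MVP and WSU (upper bound) | 0.984 | 0.923 | 0.800 | 0.471 |

### 5.3. Fixed numbers of models and epochs

In the hard instances of Theorem 1, $M$ and $T$ are constants, but they grow as $\rho$ approaches the threshold. Much of the difficulty is already present in the smallest case.

**Proposition 4.** *Consider two equally weighted models with ambiguity ratio at most $\Gamma>1$, and put $\beta=1-2\sqrt\Gamma/(1+\Gamma)$. Procedure 1 obtains at least $(1-\beta)W_A^*$. For any $\varepsilon>0$, unless P = NP, no polynomial-time algorithm always finds a Markov policy of value at least $(1-\beta/2+\varepsilon)W_N^*$, even for survival MMDPs with $T=2$.*

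For fixed $M$ and $T$, we can characterize the best additive error exactly. A *move* is a pair $(r,P)$, where $r\in[0,1]^M$ and $P$ is a stochastic matrix with $M$ rows. Each state–action pair defines a move, which lists its reward and its next-state distribution in every model. The initial distributions define a move at epoch $0$ with $r=0$. Terminal rewards define moves with one column.

A *garbling* of $(r,P)$ is a move $(r,PQ)$, where $Q$ is a rational stochastic matrix (Blackwell 1953). It processes the outcome in the same way in every model.

**Definition 4 (Ambiguity class).** Fix $M$, $T$ and $\lambda$. For each $t=0,\dots,T+1$, choose a set of moves that is closed under garbling. The corresponding *ambiguity class* consists of all MMDPs whose moves at each epoch lie in the chosen set.

For example, a class may impose epoch-dependent bounds on the total variation distances, relative entropies or likelihood ratios between the models' transition distributions. It may also require common rewards. The state and action sets can be arbitrarily large. For a nonempty class $\mathcal C$, define
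$$g_w(\tau)=\inf\{W_w^*(I):I\in\mathcal C,\ W_A^*(I)\ge\tau\},\qquad 
\Delta_w=\sup_{I\in\mathcal C}\big(W_A^*(I)-W_w^*(I)\big).$$

**Theorem 2.** *Fix $M$, $T$, $w$ and $\varepsilon>0$.*

1. *There is one polynomial-time algorithm that, for every ambiguity class $\mathcal C$ and every $I\in\mathcal C$, returns a $w$-state policy of value at least $g_w(W_A^*(I)-\varepsilon)-\varepsilon$.*
2. *For every ambiguity class and every $\tau$ with $g_w(\tau)+\varepsilon<\tau$, it is NP-hard to distinguish members with $W_N^*\ge\tau$ from members with $W_w^*\le g_w(\tau)+\varepsilon$.*

*Consequently, a $w$-state policy of value at least $W_N^*-\Delta_w-2\varepsilon$ can be found in polynomial time, while guaranteeing $W_N^*-\Delta_w+\varepsilon$ is impossible unless P = NP.*

The algorithm groups states that offer nearly the same moves, solves the resulting bounded-size problem by enumeration, and transfers the solution back to $I$.

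## 6. Conclusions

We asked what an efficient algorithm can guarantee for an MMDP, and how much a Markov policy can lose. For every dispersion measure, both quantities are given by the same constant, and one MDP solve attains it. In the worst case, neither more polynomial-time computation nor a fixed amount of memory improves on geometric averaging.

The results have limitations. They are worst-case statements, and the ratios refer to total nonnegative reward rather than to improvement over a baseline treatment. The algorithm of Theorem 2 has very large constants and is not intended for practical use. For two models we determine the optimal relative loss only within a factor of two. Closing that gap, and testing Procedure 1 on clinical models, are natural next steps.

## Appendix A: Proofs

### Values in Table 1

If $X$ has range at most $\ln\Gamma$, translate it so that $e^X=\Gamma^Y$ with $0\le Y\le1$, and put $x=\mathbb EY$. Convexity gives
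$$\mathbb Ee^{X-\mathbb EX}\le(1-x+x\Gamma)\Gamma^{-x},$$
with equality when $Y\in\{0,1\}$. The right side is largest at $x=1/\ln\Gamma-1/(\Gamma-1)$, where it equals $\mathrm{Sp}(\Gamma)$. Rational values of $x$ approach this maximum.

The second measure is subadditive by Hölder's inequality. Its upper bound is the defining inequality at $t=1$. The bound is approached by $\gamma/\sqrt n$ times a sum of $n$ independent random signs.

For the standard deviation, let $X=\gamma\sqrt n$ with probability $1/n$ and $X=0$ otherwise, and let $n\to\infty$. □

### Proof of Proposition 1

*Choice of parameters.* By (2), there is a profile $X$ with $\psi(X)\le\gamma$ and $e^{\mathbb EX}<\rho\,\mathbb Ee^X$. After shrinking it slightly and translating it, we may also assume that $\psi(X)<\gamma$ and $X<0$. Since $(\mathbb Ee^{X/T})^T\to e^{\mathbb EX}$, we can fix $T$ such that $\theta=e^{X/T}$ satisfies
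$$T\psi(\ln\theta)<\gamma,\qquad \eta:=\rho\,\mathbb E[\theta^T]-(\mathbb E\theta)^T>0.\tag{3}$$
Let $\Omega$ be the probability space of $\theta$. On profiles defined on $\Omega$, the function $\psi$ is finite and convex, and hence continuous. A small perturbation therefore makes $\theta$ take rational values in $(0,1)$ while preserving (3).

Set $n_1=1$ and $C_t=n_1+\dots+n_t$. Choose integers $n_{t+1}\ge3TwC_t/\eta$ successively for $t<T$. Let $D$ be a set of treatments with $|D|\ge3C_T^2/\eta$.

*The MMDP.* The models are the elements $m=(m_d)_{d\in D}$ of $\Omega^D$, with product weights. Put $\theta_d(m)=\theta(m_d)$. Under the weights, the $\theta_d$ are independent copies of $\theta$.

A non-event state at epoch $t\le T$ is a list $s_t\in D^{n_t}$, and $s_1$ is uniform. An action selects a position in the list, and hence a treatment $d_t$. In model $m$, an event then occurs with probability $1-\theta_{d_t}(m)$.

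If there is no event and $t<T$, the next list is formed by drawing $n_{t+1}$ independent uniform treatments and overwriting a uniformly chosen position $j_{t+1}$ with $d_t$. If there is no event at epoch $T$, the terminal reward is one. All other rewards are zero.

Every nonzero contribution is a constant multiple of $\prod_t\theta_{d_t}$. By subadditivity and (3), its logarithm has dispersion at most $T\psi(\ln\theta)<\gamma$.

*Values.* For a given policy, let $\mathbb Q$ be the law of the lists and actions when events are suppressed. It does not depend on the model, and
$$W(\pi)=\mathbb E_{\mathbb Q}\Big[\sum_m\lambda_m\prod_{t=1}^T\theta_{d_t}(m)\Big].\tag{4}$$
An adaptive policy can always repeat $d_1$, so $W_A^*\ge\mathbb E[\theta^T]$.

Now fix a deterministic $w$-state policy. The treatment $d_t$ equals one of the first $C_t$ uniform draws, so $\mathbb Q(d_t=d)\le C_t/|D|$ for every $d$. Writing $n=n_{t+1}$, we obtain, for each list $s$ and position $j$,
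$$\mathbb Q(s_{t+1}=s,\ j_{t+1}=j)=\frac{\mathbb Q(d_t=s(j))}{n|D|^{n-1}}\le\frac{C_t}{n|D|^n}.$$
At a given list, the policy selects one of at most $w$ positions. Summing over the lists and those positions gives
$$\mathbb Q(a_{t+1}=j_{t+1})\le wC_t/n\le\eta/(3T).$$
Also, the probability that two of the $C_T$ draws coincide is at most $C_T^2/|D|\le\eta/3$.

Outside an event of probability at most $2\eta/3$, each $d_t$ is therefore a fresh draw and all the $d_t$ are distinct. The inner sum in (4) then equals $(\mathbb E\theta)^T$, and it is always at most one. Hence
$$W_w^*\le(\mathbb E\theta)^T+2\eta/3<\rho\,\mathbb E[\theta^T]\le\rho W_A^*.\qquad\square$$

### Proof of Proposition 2

A *Label Cover instance* $\mathcal G$ consists of a bipartite graph with edge set $E\subseteq U\times V$ and no isolated vertices, finite alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\chi_e:\Sigma_U\to\Sigma_V$ for each edge $e$. A labeling $\ell$ of the vertices satisfies $e=(u,v)$ if $\chi_e(\ell(u))=\ell(v)$. Let $\operatorname{val}(\mathcal G)$ be the largest fraction of edges satisfied by a labeling. We use the following theorem.

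> **Label Cover theorem** (Arora and Safra 1998, Arora et al. 1998, Raz 1998). For every $\delta>0$, there are fixed alphabets and a polynomial-time map from 3-CNF formulas $F$ to Label Cover instances $\mathcal G_F$ such that $\operatorname{val}(\mathcal G_F)=1$ if $F$ is satisfiable and $\operatorname{val}(\mathcal G_F)\le\delta$ otherwise.

For later use in Theorem 2, we give the construction in slightly greater generality. In an *MMDP with signals*, a transition produces a pair $(s',o)$, where $o$ lies in a finite set $O$. Adaptive policies see the signals, but $w$-state policies do not. Ordinary MMDPs are the case $|O|=1$.

Let $I$ be an MMDP with signals. Let $\mathcal H$ be its set of histories, including signals, that end with an action. Let $R$ bound its total reward, and let $\alpha$ bound the number of actions in a state. Put $K=|\mathcal H||O|$, and identify $\mathcal H\times O$ with $\mathbb Z_K$. Given $\mathcal G$ and an integer $n\ge1$, define an ordinary MMDP $I\otimes\mathcal G$ as follows.

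* A state is a triple $(s,x,\mathbf u)$. Here $s$ is a state of $I$, $\mathbf u\in U^n$, and the *record* $x=(i,v,f,y)$ consists of an index $i\in\{1,\dots,n\}$, a vertex $v\in V$, a function $f:\Sigma_V\to\mathbb Z_K$ and an element $y\in\mathbb Z_K$.
* At every epoch, the entries of $\mathbf u$ are drawn afresh as the $U$-endpoints of $n$ independent uniform edges.
* Initially $s$ has law $\mu^m$ and, independently, $x$ has law $\nu$. Under $\nu$, the four entries are independent, $v$ is the $V$-endpoint of a uniform edge, and the other entries are uniform.
* An action is a triple $(a,h,\boldsymbol\sigma)$, where $a$ is an action of $I$, $h\in\mathcal H$ and $\boldsymbol\sigma\in\Sigma_U^n$. Its reward is $r_t^m(s,a)$.
* In a transition, $(s',o)$ is drawn as in $I$. Independently, an index $i$, an edge $e=(u_i,v)$ at $u_i$, and a function $f$ are drawn uniformly. The new record is
$$x'=\big(i,\ v,\ f,\ (h,o)+f(k)\big),\qquad\text{where }k=\chi_e(\sigma_i).$$

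**Lemma 1.** *The following statements hold.*

(a) *$W_A^*(I\otimes\mathcal G)=W_A^*(I)$.*

(b) *If $\operatorname{val}(\mathcal G)=1$, then $W_N^*(I\otimes\mathcal G)=W_A^*(I)$.*

(c) *For every $w$, with $L=\alpha w|\mathcal H|$,*
$$W_w^*(I\otimes\mathcal G)\le W_w^*(I)+TR\,\zeta,\qquad 
\zeta=\sqrt{\frac{\ln L}{2n}}+\frac12\sqrt{KL\operatorname{val}(\mathcal G)}.$$

*Proof.* (a) An adaptive DM in $I$ can simulate the added components, because their conditional law given the signals does not depend on the model. Conversely, an adaptive DM in $I\otimes\mathcal G$ knows $u_i$, $\sigma_i$ and $v$. It therefore knows $k$ and can recover $o$.

(b) Let $\ell$ satisfy every edge, and fix an optimal deterministic adaptive policy for $I$. Define a Markov policy as follows. At an epoch $t\ge2$, it computes $(h,o)=y-f(\ell(v))$ and takes $(h,o,s)$ to be the history of $I$. At epoch $1$, the history is just $s$. It then selects the prescribed action $a$, writes the history extended by $a$, and sets $\sigma_j=\ell(u_j)$ for all $j$. The next key is $\chi_e(\ell(u_i))=\ell(v)$. By induction, the decoded history is always correct, so this policy has value $W_A^*(I)$. Part (a) gives the reverse inequality.

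(c) Fix a deterministic $w$-state policy, and condition on the epoch and the current values of $(s,z,x)$. The vector $\mathbf u$ is independent of these values and of the past. Both $\boldsymbol\sigma$ and $\xi=(a,z',h)$ are functions of $\mathbf u$, where $z'$ is the next memory state. The variable $\xi$ has at most $L$ values. Let $i,v,f,k$ now denote the variables of the next transition. We claim that
$$d_{\rm TV}\Big(\operatorname{law}\big(\xi,i,v,f,f(k)\big),\ \operatorname{law}(\xi)\otimes\nu\Big)\le\zeta.\tag{5}$$

First, $v$ is generated from $u_i$ alone, and the $u_j$ are independent. Mutual information therefore satisfies
$$\mathsf I(\xi;i,v)\le\mathsf I(\xi;i,u_i)=\frac1n\sum_{j=1}^n\mathsf I(\xi;u_j)\le\frac1n\mathsf I(\xi;\mathbf u)\le\frac{\ln L}{n}.$$
By Pinsker's inequality, the joint law of $\xi$ and $(i,v)$ is within $\sqrt{\ln L/(2n)}$ of the product of their marginals. The marginal of $(i,v)$ is the same as under $\nu$.

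Second, let $P$ be the conditional law of $k$ given $(\xi,i,v)$, and let $k^*(\xi,i,v)$ be a most likely value. Then
$$\mathbb E\max_bP(b)=\Pr\big(k=k^*(\xi,i,v)\big)\le\sum_{\xi_0}\Pr\big(k=k^*(\xi_0,i,v)\big)\le L\operatorname{val}(\mathcal G).\tag{6}$$
For the last inequality, fix $\xi_0$ and condition on $i$ and on all $u_j$ with $j\ne i$. The maps $u_i\mapsto\sigma_i(\mathbf u)$ and $v\mapsto k^*(\xi_0,i,v)$ then form a labeling, and $e$ is a uniform edge.

Third, $f$ is uniform and independent of $(\xi,i,v,k)$. Given $(\xi,i,v)$ and $y\in\mathbb Z_K$, the quantity $\sum_bP(b)\mathbf 1\{f(b)=y\}$ has mean $1/K$ and variance at most $\sum_bP(b)^2/K\le\max_bP(b)/K$. Summing standard deviations over $y$ shows that, conditionally, $(f,f(k))$ is within $\frac12\sqrt{K\max_bP(b)}$ of uniform. By Jensen's inequality and (6), replacing $f(k)$ with an independent uniform element changes the joint law by at most $\frac12\sqrt{KL\operatorname{val}(\mathcal G)}$. Together with the first step, this proves (5).

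In any model, $(s',o)$ depends on the variables in (5) only through $a$. Adding $(h,o)$ to an independent uniform element leaves it independent and uniform. The law of $(a,z',s',x')$ is therefore within $\zeta$ of the law obtained by drawing $x'$ independently from $\nu$.

Make this replacement at all $T$ epochs. A stepwise coupling shows that the value changes by at most $TR\zeta$ in each model. After the replacement, $x$ and $\mathbf u$ are fresh independent randomness at every epoch, so the policy is a randomized $w$-state policy for $I$. Its weighted value is at most $W_w^*(I)$. □

To prove Proposition 2, take $|O|=1$ and $I_F=I\otimes\mathcal G_F$. The added components then evolve independently of $I$, so $I_F$ is a padding. Choose the constants $n$ and $\delta$ so that $TR\zeta\le\eta$ whenever $w\le|\mathcal H|$ and $\operatorname{val}(\mathcal G)\le\delta$. Since $I$, $n$ and the alphabets are fixed, $I_F$ can be constructed in polynomial time.

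Lemma 1 gives all three claims for $w\le|\mathcal H|$. For larger $w$, the memory can hold the entire history of $I$. Then $W_w^*(I)=W_A^*(I)$, and claim 3 follows from claim 1. □

### Proof of Theorem 1 and Corollary 1

By the arithmetic–geometric mean inequality, $\hat\mu$ and the rows of $\hat p_t$ have total mass at most one. Send the missing mass to an absorbing state with zero reward. In the resulting MDP, a policy has value
$$G(\pi)=\sum_h\pi(h)\prod_m c^m(h)^{\lambda_m}.$$
Backward induction maximizes this value over all history-dependent policies (Puterman 1994, Chapter 4). Thus $G^*=G(\hat\pi)=\max_\pi G(\pi)$.

For a path with positive contributions, let $X(m)=\ln c^m(h)$. Its coefficient is $e^{\mathbb EX}$ in $G$ and, by (1), $\mathbb Ee^X$ in $W$. Jensen's inequality and (2) give
$$W(\pi)/\kappa\le G(\pi)\le W(\pi)\qquad\text{for every }\pi.\tag{7}$$
Apply the right inequality to $\hat\pi$ and the left inequality to an optimal adaptive policy. This proves part 1. Corollary 1 follows from part 1 and Proposition 1.

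For part 2, take $I$ from Proposition 1, and choose $\eta>0$ and a rational $\tau$ such that
$$W_w^*(I)+\eta<\tau<\rho W_A^*(I).$$
Construct $I_F$ by Proposition 2. Merge the states whose first component is the event state. This changes no optimal value, and it gives a survival MMDP with $\psi$-ambiguity at most $\gamma$.

If $F$ is satisfiable, then $W_N^*(I_F)=W_A^*(I_F)=W_A^*(I)$, so the supposed algorithm returns a policy of value greater than $\tau$. If $F$ is unsatisfiable, no $w$-state policy has such a value. Running the algorithm for its polynomial time bound and evaluating its output therefore decides 3-SAT. □

### Proof of Proposition 3

Use equal weights and a terminal reward of one for survival. At epoch $1$ there is one action, with survival probabilities $(1,\Gamma^{-1})$ in the two models. At epoch $2$, action $A$ has survival probabilities $(\Gamma^{-2},1)$ and action $B$ has $(x,x)$, where $x$ is rational and
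$$\Gamma^{-1}<x<(1+\Gamma^{-2})/2.$$
The nonzero contributions are $(\Gamma^{-2},\Gamma^{-1})$ and $(x,x/\Gamma)$, so the ambiguity ratio is $\Gamma$.

Both heuristics compare arithmetic means at epoch $2$ and select $A$. The value of $A$ divided by that of $B$ is $1/(\Gamma x)$. This tends to $2\Gamma/(1+\Gamma^2)$ as $x$ approaches its upper limit.

Finally, $\mathrm{Sp}(\Gamma)=\mathbb Ee^X$ for a two-valued random variable with mean zero and $|X|<\ln\Gamma$. Strict convexity gives $\mathrm{Sp}(\Gamma)<\cosh(\ln\Gamma)=(1+\Gamma^2)/(2\Gamma)$. □

### Proof of Proposition 4

For two positive numbers within a factor $\Gamma$ of each other, the geometric mean is at least $1-\beta$ times the arithmetic mean. The guarantee follows as in (7).

For hardness, take a rational $\theta\in[\Gamma^{-1/2},1)$. The initial state is uniform on two states. Each has one action, with survival probabilities $(1,\theta)$ and $(\theta,1)$, respectively. All survivors then enter the same state, where the DM chooses between survival probabilities $(1,\theta)$ and $(\theta,1)$. Survival earns a terminal reward of one.

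The ambiguity ratio is $\theta^{-2}\le\Gamma$, and
$$W_A^*=\frac{1+\theta^2}{2},\qquad W_N^*=\frac{(1+\theta)^2}{4}.$$
As $\theta\to\Gamma^{-1/2}$, the ratio $W_N^*/W_A^*=\frac12+\theta/(1+\theta^2)$ tends to $1-\beta/2$. Apply Proposition 2 as in the proof of Theorem 1. □

### Proof of Theorem 2

*Part 2.* Choose $I\in\mathcal C$ with $W_A^*(I)\ge\tau$ and $W_w^*(I)\le g_w(\tau)+\varepsilon/2$. Apply Proposition 2 with $\eta=\varepsilon/2$. Every move of $I_F$ is a garbling of a move of $I$ at the same epoch, so $I_F\in\mathcal C$.

*Part 1.* Put $R=T+1$, and choose a rational $\eta>0$ with $(M+2)R^2\eta\le\varepsilon/2$. We omit the model superscript to denote vectors in $\mathbb R_+^M$. We write $|p|$ for the $\ell_1$ norm and $b\circ p$ for the coordinatewise product.

The *cell* of a nonzero vector $p$ is $p/|p|$ rounded down coordinatewise to multiples of $\eta$. Assign the zero vector to an arbitrary cell, and let $O$ be the finite set of cells. A sum of nonzero vectors from one cell lies in that cell.

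**Step 1: A bounded-size problem.** We define maps $\phi_t:\mathcal S_t\to\bar{\mathcal S}_t$ backward in time. Given $\phi_{t+1}$, let $P_{s,a}(\bar s,o)$ be the sum of the vectors $p_t(s'\mid s,a)$ that lie in cell $o$ and have $\phi_{t+1}(s')=\bar s$. The move $(r_t(s,a),P_{s,a})$ is a garbling of the original move.

Define the *signature* of $(s,a)$ by rounding its rewards down to multiples of $\eta$ and the entries of $P_{s,a}$ down to multiples of $\eta/(|\bar{\mathcal S}_{t+1}||O|)$. At epoch $T+1$, the signature is just the rounded reward vector. Let $\phi_t(s)$ be the set of signatures of the actions at $s$. For $t=1$, also record the cell of $\mu(s)$ in $\phi_1(s)$. Let $\bar{\mathcal S}_t$ be the image of $\phi_t$.

Define an MMDP with signals $\bar I$ on these state sets. The actions at a state are its signatures. For each signature occurring at epoch $t$, choose one representative pair $(s,a)$ and use its unrounded move $(r_t(s,a),P_{s,a})$. The initial distributions are the images of the $\mu^m$ under $\phi_1$.

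By backward induction, the numbers of states and actions of $\bar I$ are bounded in terms of $M$, $T$ and $\eta$. We can therefore construct $\bar I$ and evaluate all its deterministic $w$-state policies in polynomial time. Let $\bar\pi$ be the best one.

The algorithm returns the following policy $\pi$ for $I$. At $(s,z)$, it consults $\bar\pi$ at $(\phi_t(s),z)$, makes the same memory update, and selects an action at $s$ with the prescribed signature.

**Step 2: The returned policy.** Two moves with the same signature have rewards within $\eta$, and outcome distributions within $\eta$ in $\ell_1$ distance, in each model. Couple $\pi$ and $\bar\pi$ so that $\phi_t(s_t)=\bar s_t$ for as long as possible. The coupling fails with probability at most $T\eta$, and total rewards are at most $R$. Hence
$$W(\pi)\ge W_w^*(\bar I)-R\eta-TR\eta=W_w^*(\bar I)-R^2\eta.\tag{8}$$

**Step 3: The adaptive value.** For $b\in\mathbb R_+^M$, let $J_t(s,b)$ be the optimal adaptive value-to-go in $I$ with unnormalized model weights $b$. This function is positively homogeneous and $R$-Lipschitz in $b$ for the $\ell_1$ norm. It satisfies
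$$J_t(s,b)=\max_a\Big\{b\cdot r_t(s,a)+\sum_{s'}J_{t+1}\big(s',b\circ p_t(s'\mid s,a)\big)\Big\}.$$
Define $\bar J_t$ in the same way for $\bar I$, with the sum taken over state–signal pairs. We claim that
$$J_t(s,b)\le\bar J_t(\phi_t(s),b)+e_t|b|,\qquad e_{T+1}=\eta,\quad e_t=e_{t+1}+(M+2)R\eta.\tag{9}$$

The terminal case is immediate. For the induction step, fix $(s,a)$. Applying (9) at epoch $t+1$ costs $e_{t+1}|b|$, because $\sum_{s'}|b\circ p_t(s'\mid s,a)|=|b|$.

Next, let $p$ be a nonzero summand of $P=P_{s,a}(\bar s,o)$. Since $p$ and $P$ lie in the same cell, homogeneity and the Lipschitz bound give
$$\bar J_{t+1}(\bar s,b\circ p)\le\frac{|p|}{|P|}\,\bar J_{t+1}(\bar s,b\circ P)+R\eta|p||b|.\tag{10}$$
Over all next states, the norms $|p|$ sum to $M$. Merging the outcomes therefore costs at most $MR\eta|b|$. Finally, replacing the merged move by its representative costs at most $(1+R)\eta|b|$. This proves (9).

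We have $W_A^*(I)=\sum_sJ_1(s,\lambda\circ\mu(s))$. Apply (9), and then merge the initial states as in (10). This is valid because $\phi_1$ records the cell of $\mu(s)$. We obtain
$$W_A^*(I)\le W_A^*(\bar I)+e_1+MR\eta\le W_A^*(\bar I)+(M+2)R^2\eta\le W_A^*(\bar I)+\varepsilon.\tag{11}$$

**Step 4: Returning to the class.** The problem $\bar I$ has signals, so it is not itself a member of $\mathcal C$. For the analysis only, let $\mathcal G_0$ be the following Label Cover instance. It has $U=\Sigma_V=\{1,\dots,q\}$, one vertex in $V$ joined to all of $U$, and one label in $\Sigma_U$. The edge at $u$ maps this label to $u$. Then $\operatorname{val}(\mathcal G_0)=1/q$.

Let $I'=\bar I\otimes\mathcal G_0$. Every move of this ordinary MMDP is a garbling of a move of $I$ at the same epoch, so $I'\in\mathcal C$. For sufficiently large $n$ and $q$, Lemma 1 and (11) give
$$W_A^*(I')\ge W_A^*(I)-\varepsilon,\qquad W_w^*(I')\le W_w^*(\bar I)+\varepsilon/2.$$
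By the definition of $g_w$, it follows that $W_w^*(\bar I)\ge g_w(W_A^*(I)-\varepsilon)-\varepsilon/2$. Combining this with (8) proves part 1.

*The additive error.* Since $g_w(\tau)\ge\tau-\Delta_w$, the returned policy has value at least $W_A^*-\Delta_w-2\varepsilon\ge W_N^*-\Delta_w-2\varepsilon$.

Conversely, choose $I\in\mathcal C$ with $W_A^*(I)-W_w^*(I)>\Delta_w-\varepsilon/2$, and apply Proposition 2 with $\eta=\varepsilon/2$. If $F$ is satisfiable, an algorithm guaranteeing $W_N^*-\Delta_w+\varepsilon$ would obtain at least $W_A^*(I)-\Delta_w+\varepsilon$ on $I_F$. If $F$ is unsatisfiable, every $w$-state policy has value at most $W_w^*(I)+\varepsilon/2$, which is a strictly smaller constant. Such an algorithm would therefore decide 3-SAT. □
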